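\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}}

\begin{document}
\title{Consensus time of swarms with a hybrid metric-topological interaction on independently resampled networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the hybrid swarm model of Shang and Bouffanais, each of $N$ agents at unit density aligns with at most $k$ nearest neighbors within distance $R$. The dynamics is linear and free of noise, and the positions are resampled independently at every switching time. Consensus is known to occur with probability one. Here we determine how long it takes, for fixed $k$ and $R$, not both infinite, as $N\to\infty$. For the worst initial headings, the spread of the swarm collapses at time $(1/h+1/(\pi R^2))\log N$, where $h$ is an entropy of the interaction rule. The collapse has a Gaussian profile in a window of order $\sqrt{\log N}$. We then find the consensus time to leading order for every sequence of accuracies bounded away from one, however fast it decreases. A similar formula holds for independent uniform initial headings. For these, at fixed accuracy and finite $R$, the time is asymptotic to $\log N/(\pi R^2)$ for every $k$.
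\end{abstract}

\section{Introduction}

Flocks, schools and teams of robots agree on a direction of motion although each member observes only a few others. Models of this behavior differ in how those few are chosen. A metric rule selects all agents within a given range~\cite{vicsek}, whereas a topological rule selects a given number of nearest agents~\cite{ballerini}. Shang \& Bouffanais~\cite{SB} combined the two by letting each agent follow at most $k$ nearest neighbors within distance $R$. Their main theorem concerns noise-free linear alignment on a network that is redrawn independently at each switching time. It states that consensus is reached with probability at least $1-e^{-\pi R^2}$ as the number $N$ of agents grows. They left the speed of convergence open, having studied it for the topological rule in Ref.~\cite{SB2}.

The probability of consensus is settled by the general theory of random networks~\cite{PS,TJ,FZ}. Independent, identically distributed stochastic matrices with positive diagonals lead to consensus almost surely when the second eigenvalue of their mean has modulus less than one~\cite{TJ}. In the hybrid model the mean transition matrix is positive, so the probability is one for every $N$. The speed is usually bounded by a mean-square computation~\cite{FZ,GK}, and almost sure rates for a fixed network size are described by a gap between Lyapunov exponents~\cite{GG}. For the hybrid model, the mean-square method shows that accuracy $\varepsilon$ is reached in time $O(\log N+\log(1/\varepsilon))$. As we shall see, its constant is too large at every fixed or polynomially small accuracy.

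Sharp constants are known for related models at fixed accuracy. Sparse random Markov chains mix abruptly at an entropic time $\log N/h$, as shown by Bordenave, Caputo \& Salez~\cite{BCS} and by Ben-Hamou \& Peres~\cite{BP}. Regenerating digraphs are treated in Ref.~\cite{CQ}. Closest to our problem are the repeated averages of Chatterjee, Diaconis, Sly \& Zhang~\cite{CDSZ} and their extensions~\cite{CQS,YZ}. There a unit mass started at a given site spreads out at an entropic time, and Gaussian profiles are known. The hybrid model differs from these averaging processes in two ways. Its matrices are not doubly stochastic, and consensus waits for the slowest of $N$ agents in a single realization of the network. In the opposite regime of very long times, Cook \& Derrida~\cite{CD} related the Lyapunov exponents of sparse random matrices to directed polymers with complex weights, whose free energy was obtained rigorously by Derrida, Evans \& Speer~\cite{DES}.

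In this article we keep the hypotheses of Ref.~\cite{SB} and find the consensus time in both regimes and in all those between them. Theorem~A shows that, at fixed accuracy, the entropic time is delayed by $\log N/(\pi R^2)$, and it gives the second-order term. Theorem~B gives matching upper and lower bounds at every accuracy. Its main difficulty is to rule out cancellations when the differences between agents are far smaller than $1/N$. Theorem~C treats random initial headings. We know of no earlier determination of these times.

\section{Consensus time under the hybrid interaction rule}

Fix $k\in\{1,2,\dots,\infty\}$ and $R\in(0,\infty]$, not both infinite, and fix $\tau>0$. Independently for each $n\ge1$, place $N$ agents at independent uniform positions in a $\sqrt N\times\sqrt N$ square. The neighbors of agent $i$ are the $k$ nearest other agents within distance $R$, or all agents within that distance if there are fewer than $k$. Let $k_i$ be their number. Row $i$ of the stochastic matrix $P_n$ gives weight $1/k_i$ to each neighbor. If $k_i=0$, the agent is isolated and $(P_n)_{ii}=1$. The vector of headings obeys
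\begin{equation}\label{dyn}
\dot\Theta(t)=\tau(P_n-\mathrm{Id})\Theta(t),\qquad t\in[n-1,n).
\end{equation}
For $\tau=1$ this is the system in Theorem~A of Ref.~\cite{SB}. As there, headings are treated as real numbers.

With $\osc\Theta=\max_i\theta_i-\min_i\theta_i$, define the worst-case spread and the consensus time by
\[
\delta(t)=\sup_{\osc\Theta(0)=1}\osc\Theta(t),\qquad T_\varepsilon=\inf\{t:\delta(t)\le\varepsilon\}.
\]
The function $\delta$ is random, continuous and nonincreasing. By projection onto lines, it is also the worst-case contraction of the diameter of a set of velocity vectors. Theorems~A and~B below therefore also cover the velocity model of Ref.~\cite{SB}.

Put $W_n=e^{\tau(P_n-\mathrm{Id})}$ and $Q_t=W_1\cdots W_t$. With $\mathbf e_i$ the unit row vectors, let
\[
\Delta_r(t)=\max_{i,j}\|(\mathbf e_i-\mathbf e_j)Q_t\|_r .
\]
At an integer time $t$, the propagator $W_t\cdots W_1$ has the law of $Q_t$. Hence $\delta(t)$ has the law of $\Delta_1(t)/2$. We write $P$ and $W$ for generic copies of $P_n$ and $W_n$. They are exchangeable, meaning that their laws are invariant under relabeling of the agents.

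The constants in our results come from an infinite swarm. Apply the same rule to a planar Poisson process of unit intensity with an agent added at the origin. Let $\xi=(\xi_j)$ be the row of $e^{\tau(P-\mathrm{Id})}$ at the origin, and set
\[
h=\E\sum_j\xi_j\log\frac1{\xi_j},\qquad
\sigma^2=\E\sum_j\xi_j\log^2\xi_j-h^2,\qquad
m(q)=\E\sum_j\xi_j^q .
\]
These are finite, for $q\ge1/2$, by Eq.~\eqref{half} below. Both $h$ and $\sigma$ are positive. Indeed, with positive probability the origin lies in a clique of at least two agents having no other neighbors, and then $\xi$ has unequal positive entries. Finally let
\[
g(u)=-u\log m(1/u),\qquad 0<u\le1 .
\]
Since $\log m$ is smooth and convex, $g$ is smooth and concave. The weight of the origin is at least $e^{-\tau}$, so $0<g\le\tau$ on $(0,1)$, and $g$ extends continuously to $0$. The vector $\xi$ is a unit mass exactly when the origin is isolated, so $m(q)\to e^{-\pi R^2}$ as $q\to\infty$. Thus
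\begin{equation}\label{ends}
g(1)=0,\qquad g'(1)=-h,\qquad \lim_{u\downarrow0}g(u)/u=\pi R^2 .
\end{equation}

Throughout, $L=\log N$, $\Phi$ is the standard normal distribution function, and $1/(\pi R^2)=0$ if $R=\infty$. We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''. Constants may depend on fixed parameters but never on $N$, and ties between distances, which have probability zero, are ignored. The standard inequalities of Hoeffding, Azuma, McDiarmid, Efron--Stein and Paley--Zygmund are used freely (see, e.g., Ref.~\cite{BLM}).

\medskip
\noindent\textbf{Theorem A.}\quad{\itshape For the system~\eqref{dyn} and every fixed $z\in\mathbb R$, as $N\to\infty$,
\[
\delta\left(\Big(\frac1h+\frac1{\pi R^2}\Big)L+\frac{z\sigma}{h^{3/2}}\sqrt L\right)\longrightarrow\Phi(-z)
\]
in probability. Equivalently, for every fixed $\varepsilon\in(0,1)$,
\[
T_\varepsilon=\Big(\frac1h+\frac1{\pi R^2}\Big)L+\frac{\sigma\,\Phi^{-1}(1-\varepsilon)}{h^{3/2}}\sqrt L+\op(\sqrt L).
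\]}

\noindent\textbf{Proof.} Steps 1--3 give estimates that are used again for Theorem~B.

\step{Step 1: bounded influence.} Every column sum of $P$ is at most $6$. To see this, we use the cone argument of Stone~\cite{stone}. Divide the plane into six sectors of angle $\pi/3$ at agent $j$, and suppose that $s$ agents in one sector have $j$ as a neighbor. They are within distance $R$ of $j$ and of each other. The one farthest from $j$ is closer to the other $s-1$ than to $j$, so $s\le k$. Each of them therefore has $k_i\ge s$, and the sector contributes at most $1$ to column $j$. If $j$ is isolated, its column sum is $1$.

It follows that the absolute row and column sums of $W$ and $W^{-1}$ are at most $D=e^{7\tau}$. For every row vector $x$ and $1\le r\le\infty$, we get
\begin{equation}\label{det}
D^{-1}\|x\|_r\le\|xW\|_r\le D\|x\|_r .
\end{equation}
By exchangeability, the column bound also gives
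\begin{equation}\label{merge}
\E\sum_jW_{1j}W_{2j}\le\frac D{N-1},\qquad
\E\sum_jW_{1j}W_{2j}W_{3j}\le\frac{D^2}{(N-1)(N-2)} .
\end{equation}

Deleting an agent changes row $i$ of $P$ by $2/k_i$ in $\ell^1$ if that agent was a neighbor of $i$, and leaves the row unchanged otherwise. Moving one agent thus changes the entries of $P$ by at most $12+12+2$ in total. By Duhamel's formula, moving one agent in one of the first $t$ networks changes $Q_t$ into a matrix $Q_t'$ with
\begin{equation}\label{lip}
\sum_{i,j}|(Q_t-Q_t')_{ij}|\le26\tau D^t .
\end{equation}

\step{Step 2: local limit.} We have $W=e^{-\tau}\sum_n\tau^nP^n/n!$. In both the finite and the infinite swarm, a row of $P^n$ has on average at most $\min(k^n,1+\pi n^2R^2)$ nonzero entries. Subadditivity of the square root and the Cauchy--Schwarz inequality give
\begin{equation}\label{half}
\sup_N\E\sum_jW_{1j}^{1/2}<\infty,\qquad m(1/2)<\infty .
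\end{equation}

Take a fixed number of distinct agents. With probability $1-O(N^{-2/5})$, the disks of radius $N^{1/10}$ around them are disjoint and lie in the square. The other agents in these disks can then be coupled to a Poisson process, with failure probability $O(N^{-3/5})$. With probability $1-O(1/N)$, the neighbors of every Poisson point in the disks, and of the centers, are determined by the points within distance $L$ of it. This is automatic for $R<\infty$, and otherwise it follows from the Poisson lower tail. On these events the chosen rows of $P^n$, $n\le L$, agree in the two models and are supported in the disks. The terms with $n>L$ have total weight $O(1/N)$. Hence, up to an expected $\ell^1$ error $O(N^{-1/3})$, the chosen rows of $W$ are independent copies of $\xi$ with disjoint supports.

This has two consequences. First, the functions $y\log y$ and $y\log^2y$ are H\"older continuous of order $3/4$ on $[0,1]$, and $\sum|d_j|^{3/4}\le(\sum|d_j|)^{1/2}(\sum|d_j|^{1/2})^{1/2}$. With Eq.~\eqref{half} we obtain
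\begin{equation}\label{ent}
\E\sum_jW_{1j}\log\frac1{W_{1j}}=h+O(N^{-1/6}),\qquad
\E\sum_jW_{1j}\log^2W_{1j}\to h^2+\sigma^2 .
\end{equation}
Second, consider the cascade that starts from one particle of weight $1$ and splits every particle according to an independent copy of $\xi$. Let $(\xi_{\ell,j})_j$ be the weights in generation $\ell$. For fixed $\ell$, a row of $Q_\ell$ converges in law in $\ell^1$ to $(\xi_{\ell,j})_j$, both being sorted in decreasing order. This follows by induction on $\ell$, applying the coupling to finitely many entries that carry almost all of the mass.

\step{Step 3: moments.} Let $1<q\le2$, $q\le p<\infty$ and $\lambda<\min\{g(1/q),g(1/p)\}$. We claim that, for large $N$, all $t$ and all row vectors $x$ with zero sum,
\begin{equation}\label{mom}
\big(\E\|xQ_t\|_q^p\big)^{1/p}\le Ce^{-\lambda t}\|x\|_q .
\end{equation}

We begin with a cascade estimate of the kind used in Refs.~\cite{KP,DES}. Let $Z_\ell=\sum_j\xi_{\ell,j}^q$ and $M_\ell=\max_j\xi_{\ell,j}^q$. Given generation $\ell$, the difference $Z_{\ell+1}-m(q)Z_\ell$ is a sum of independent centered terms bounded by $\xi_{\ell,j}^q$. By Hoeffding's inequality, its conditional $L^{p/q}$ norm is at most $C(Z_\ell M_\ell)^{1/2}\le\eta Z_\ell+C_\eta M_\ell$, for any $\eta>0$. Since $\E M_\ell^{p/q}\le m(p)^\ell$,
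\[
\|Z_{\ell+1}\|_{L^{p/q}}\le(m(q)+\eta)\|Z_\ell\|_{L^{p/q}}+C_\eta m(p)^{\ell q/p}.
\]
Here $m(q)=e^{-qg(1/q)}$ and $m(p)^{q/p}=e^{-qg(1/p)}$. Taking $\eta$ small gives $(\E Z_\ell^{p/q})^{1/p}=o(e^{-\lambda\ell})$.

The norm $\|x\|_*=(\E\|xQ_\ell\|_q^p)^{1/p}$ is invariant under permutations of the coordinates. Let $\iota$ be a uniform involution with $\lfloor N/2\rfloor$ transpositions. The mean of $x-x\circ\iota$ is $x$ for odd $N$ and $Nx/(N-1)$ for even $N$. Hence $\|x\|_*\le\|y\|_*$ for some $y=x-x\circ\iota$.

Write $yQ_\ell=\sum_IV_I$, where $I=(I^+,I^-)$ runs over the transpositions and $V_I=y_{I^+}(\mathbf e_{I^+}-\mathbf e_{I^-})Q_\ell$. Inserting independent uniform signs $\omega_I$ only permutes $y$. Kahane's inequality~\cite{LT} bounds the $L^p$ norm of a sum of vectors with random signs by $K_p$ times its $L^1$ norm, in any normed space. Also $\E_\omega\|\sum\omega_IV_I\|_q^q\le\sum\|V_I\|_q^q$, by Jensen's inequality in each coordinate and $q\le2$. These facts and Minkowski's inequality give
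\[
\|x\|_*\le K_p\Big(\E\Big(\sum_I\|V_I\|_q^q\Big)^{p/q}\Big)^{1/p}\le4K_p\|x\|_q\|\mathbf e_1\|_* .
\]
By Step 2, $\|\mathbf e_1\|_*\to(\E Z_\ell^{p/q})^{1/p}$. So $\|x\|_*\le e^{-\lambda\ell}\|x\|_q$ for a large fixed $\ell$ and all large $N$. Zero sums are preserved, and iteration together with Eq.~\eqref{det} proves the claim.

Let $\mathbf 1$ be the row of ones. Apply Eq.~\eqref{mom} with $p=q=2$ to each term of
\[
\mathbf 1Q_t-\mathbf 1=\sum_{n\le t}(\mathbf 1W_n-\mathbf 1)W_{n+1}\cdots W_t .
\]
By exchangeability we obtain, uniformly in $t$ and $j$,
\begin{equation}\label{col}
\E(\mathbf 1Q_t)_j^2\le C .
\end{equation}

\step{Step 4: lower bound.} Let $\beta=\Phi(-z)$ and
\[
t_1^\pm=\Big\lfloor\Big(\frac L{\pi R^2}\pm L^{1/3}\Big)_+\Big\rfloor,\qquad
t_2=\Big\lfloor\frac Lh+\frac{z\sigma}{h^{3/2}}\sqrt L\Big\rfloor,\qquad
t_3=\lfloor L^{1/3}\rfloor .
\]
Following the entropic method~\cite{BCS,CDSZ}, consider a walk that moves from $i$ to $j$ at step $n$ with probability $(W_n)_{ij}$. The weight of its trajectory is the product of these probabilities. After averaging over the networks, the factors are independent and identically distributed, by exchangeability. Eqs.~\eqref{half} and~\eqref{ent} allow us to apply Lyapunov's central limit theorem to their logarithms. The weight $\Omega$ after $t_2$ steps therefore satisfies
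\begin{equation}\label{clt}
\Prob(\Omega\ge L/N)\to\beta,\qquad \Prob(\Omega\le1/N)\to1-\beta .
\end{equation}

For $R<\infty$, one given agent is isolated with probability $e^{-\pi R^2}+O(N^{-1/2})$, and two given agents with probability $e^{-2\pi R^2}+O(N^{-1/2})$. By Chebyshev's inequality, the number of agents isolated in all of the first $t_1^-$ networks tends to infinity in probability. For $R=\infty$ this is trivial, since $t_1^-=0$.

The row $\mu$ of $Q_{t_1^-+t_2}$ belonging to the first such agent is distributed as a row of $Q_{t_2}$. The set $A=\{j:\mu_j\ge L/N\}$ has at most $N/L$ elements, and $\E\mu(A)\ge\beta-o(1)$ by Eq.~\eqref{clt}. By Eq.~\eqref{col} and Cauchy--Schwarz, the average of all rows gives $A$ an expected mass $O(L^{-1/2})$. Hence
\begin{equation}\label{lowA}
\E\,\delta(t_1^-+t_2)\ge\beta-o(1).
\end{equation}

\step{Step 5: all rows become diffuse.} We show that w.h.p.\ all entries of $Q_t$, $t=t_1^+$, are at most $L^{-2}$. If agent $1$ is not isolated, then $e^{-\tau}\le W_{11}\le1-\tau e^{-\tau}$, so all entries of its row are at most a constant $\rho<1$. Thus
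\[
m_N(p):=\E\sum_jW_{1j}^p\le\Prob(1\text{ is isolated})+\rho^{p-1}.
\]
Start $2p$ walks at agent $1$, independently given the networks. Call a step a merger if two walks at distinct sites move to one site. Suppose that all walks end at the same site, that there is at most one merger, and that walks from three distinct sites never move to one site. Reading the trajectories backward shows that at most two of them are distinct, so some $p$ of them coincide. By Eq.~\eqref{merge},
\[
\E\sum_j(Q_t)_{1j}^{2p}\le4^pm_N(p)^t+Ct^2p^4N^{-2}.
\]
The probability that some entry of $Q_t$ exceeds $L^{-2}$ is at most $NL^{4p}$ times this bound. For $R<\infty$ take $p=\lceil L^{1/4}\rceil$, so that $m_N(p)^t\le CN^{-1}e^{-\pi R^2L^{1/3}}$. For $R=\infty$ take $p=\lceil L^{3/4}\rceil$, so that $m_N(p)^t\le e^{-cL^{13/12}}$. In both cases the probability tends to zero.

\step{Step 6: a fraction $1-\beta$ of every row spreads out.} Let $B$ be the product of the next $t_2$ matrices, and put $f_i=\sum_j\min(B_{ij},L^2/N)$. Let $y_j$ be the total weight of those trajectories from $1$ to $j$ that have weight at most $1/N$. Two trajectories with the same endpoints either coincide or have a merger, so $\E\|y\|_2^2\le1/N+Dt_2/(N-1)$. By Eq.~\eqref{clt},
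\[
\E f_1\ge\E\|y\|_1-\frac N{L^2}\E\|y\|_2^2\ge1-\beta-o(1).
\]
Resampling one position in one factor of $B$ changes $\sum_if_i$ by at most $\sum_ic_id_i$. Here $c_i$ is the $i$th column sum of the product of the preceding factors, and $d_i$ is the $\ell^1$ change in row $i$ of the modified factor. The vectors $c$ and $d$ are independent, and $\sum d_i\le26\tau D$. By Eq.~\eqref{col} and the Efron--Stein inequality, $\operatorname{Var}\sum_if_i=O(NL)$. So for small fixed $\eta>0$, the mean $\bar f$ of the $f_i$ is w.h.p.\ at least $1-\beta-\eta$.

Let $\mu$ be a probability vector with entries at most $L^{-2}$. Since $(f_i)$ is exchangeable, we may permute it uniformly and reveal its coordinates in order of decreasing $\mu_i$. The resulting martingale for $\sum\mu_if_i$ has increments bounded by $\mu_i$. By Azuma's inequality, $\sum\mu_if_i\ge\bar f-\eta$ except with probability $e^{-\eta^2L^2/2}$. By Step 5, this holds w.h.p.\ for all rows $\mu$ of $Q_{t_1^+}$. By concavity,
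\[
\sum_j\min\big((\mu B)_j,L^2/N\big)\ge\sum_i\mu_if_i .
\]
Hence w.h.p.\ each row $i$ of $Q_{t_1^++t_2}$ dominates a nonnegative vector $y^i$ of mass exactly $1-\beta-2\eta$ with entries at most $L^2/N$.

\step{Step 7: the spread parts become equal.} Let $B'$ be the product of the next $t_3$ matrices, and condition on the past. The vector $x=y^i-y^1$ has zero sum, and Eq.~\eqref{mom} with $p=q=2$ gives $\E\|xB'\|_1\le CL^2e^{-ct_3}\to0$. By Eq.~\eqref{lip}, each of the $Nt_3$ positions affects $\|xB'\|_1$ by at most $N^{-1+o(1)}$. McDiarmid's inequality and a union bound give $\max_i\|(y^i-y^1)B'\|_1\to0$ in probability. The remaining part of each row has mass $\beta+2\eta$, and $\eta$ is arbitrary. Therefore
\begin{equation}\label{upA}
\delta(t_1^++t_2+t_3)\le\beta+\op(1).
\end{equation}
Since $z$ is arbitrary, $\Phi$ is continuous and $\delta$ is monotone, Eqs.~\eqref{lowA} and~\eqref{upA} both hold at the time given in the theorem. As $0\le\delta\le1$, they imply convergence to $\beta$ in probability. $\Box$

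\medskip
When the accuracy improves with $N$, the two end slopes in Eq.~\eqref{ends} no longer suffice to describe the consensus time. Put
\[
\gamma=\max_{1/2\le u\le1}g(u).
\]
For $0\le\lambda\le\gamma$, write $\{u\in[0,1]:g(u)\ge\lambda\}=[v_\lambda,u_\lambda]$, and let
\[
\kappa_1(\lambda)=v_\lambda+1-u_\lambda,\qquad \kappa_2(\lambda)=v_\lambda .
\]
Thus $\kappa_1(\lambda)$ is the length of the set where $g<\lambda$. Both functions are convex and nondecreasing, and they vanish at $0$. By Eq.~\eqref{ends}, as $\lambda\downarrow0$,
\begin{equation}\label{slopes}
\frac{\kappa_1(\lambda)}\lambda\downarrow\frac1h+\frac1{\pi R^2},\qquad
\frac{\kappa_2(\lambda)}\lambda\downarrow\frac1{\pi R^2}.
\end{equation}

\medskip
\noindent\textbf{Theorem B.}\quad{\itshape For the system~\eqref{dyn} and every sequence $\varepsilon=\varepsilon_N>0$ with $\sup_N\varepsilon_N<1$,
\[
T_\varepsilon=(1+\op(1))\inf_{0<\lambda\le\gamma}\frac{\kappa_1(\lambda)\log N+\log(1/\varepsilon)}{\lambda}
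\qquad\text{as }N\to\infty .
\]}

\noindent\textbf{Proof.} We shall show that, for $r=1,2$ and every sequence of integer times $t=t_N$,
\begin{equation}\label{curve}
-\log\Delta_r(t)=F_r(t)+\op(t+L),\qquad
F_r(t)=\sup_{0\le\lambda\le\gamma}\big(\lambda t-\kappa_r(\lambda)L\big).
\end{equation}

\step{Step 1: upper bound on $\Delta_r$.} Fix $\lambda\in(0,\gamma]$ and $\eta\in(0,1/2)$. Apply Eq.~\eqref{mom} with $1/q=u_\lambda$ and $1/p=\max(v_\lambda,\eta)$ to the vectors $\mathbf e_i-\mathbf e_1$. By Markov's inequality and a union bound, w.h.p.
\[
\Delta_q(t)\le N^{v_\lambda+2\eta}e^{-(\lambda-\eta)t}.
\]
Now use $\Delta_1\le N^{1-u_\lambda}\Delta_q$ and $\Delta_2\le\Delta_q$. The case $\lambda=0$ is trivial. Since $\kappa_r$ is nondecreasing, restricting $\lambda$ to a grid of mesh $\eta$ lowers $F_r(t)$ by at most $\eta t$. This proves the inequality ``$\ge$'' in Eq.~\eqref{curve}.

\step{Step 2: a bound on cancellations.} Let $\omega_1,\dots,\omega_n$ be independent uniform signs, and let $Y_J=c_J+\sum_Ic_{IJ}\omega_I$ for $1\le J\le M$. Suppose that there are sets $S_J$ of size at most $d$, with each $I$ in at most $d$ of them, such that $\sum_{I\in S_J}c_{IJ}^2\ge y^2$ for some $y>0$. All other coefficients are arbitrary. Then
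\begin{equation}\label{cancel}
\Prob\big(\#\{J:|Y_J|\ge y/2\}<M/16\big)\le C_d\sqrt n/M .
\end{equation}

To prove this, put
\[
U_J=\sum_{I\in S_J}c_{IJ}\omega_I,\qquad \phi_J=\sgn(U_J)1_{\{|U_J|\ge y/2\}},\qquad \chi_J=\sgn(Y_J-U_J),
\]
with $\sgn0=1$. The count in Eq.~\eqref{cancel} is at least $\frac12\sum_J(|\phi_J|+\phi_J\chi_J)$. We have $\E\phi_J\chi_J=0$. Since $\E U_J^4\le3(\E U_J^2)^2$, the Paley--Zygmund inequality gives $\E|\phi_J|\ge3/16$. Also $\operatorname{Var}\sum|\phi_J|\le d^2M$.

Let $\mathrm{Inf}_I(\chi)$ be the probability that reversing $\omega_I$ changes $\chi$. Each $\chi_J$ is monotone in each sign, so $\mathrm{Inf}_I(\chi_J)=|\E\chi_J\omega_I|$. Bessel's inequality then gives the classical bound $\sum_I\mathrm{Inf}_I(\chi_J)\le\sqrt n$~\cite{OD}. If $S_J\cap S_{J'}=\emptyset$, reversing all signs in $S_J$ reverses $\phi_J$ and preserves $\chi_J\phi_{J'}$. Reversing them one at a time, we find
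\[
|\E\,\phi_J\chi_J\phi_{J'}\chi_{J'}|\le\sum_{I\in S_J}\mathrm{Inf}_I(\chi_{J'}).
\]
Hence $\E(\sum_J\phi_J\chi_J)^2\le M(d^2+d\sqrt n)$, and Chebyshev's inequality proves Eq.~\eqref{cancel}.

\step{Step 3: propagation of disagreeing pairs.} In Steps 3--7 we replace $W_n$ by $\Pi_nW_n$, with independent uniform permutation matrices $\Pi_n$. With $\Sigma_n=\Pi_1\cdots\Pi_n$, the new product is
\[
(\Sigma_1W_1\Sigma_1^{-1})\cdots(\Sigma_tW_t\Sigma_t^{-1})\,\Sigma_t .
\]
This is a copy of $Q_t$ with its columns permuted, so the joint law of the norms $\|xQ_t\|_r$ is unchanged. The law of a product of consecutive factors is now invariant under separate permutations of its rows and columns.

An \emph{$(n,w)$-system} consists of $n$ disjoint pairs of indices $I=(I^+,I^-)$, each carrying a row vector $x^I$ with $|x^I_{I^+}-x^I_{I^-}|\ge w$. It is \emph{pure} if all its vectors equal one vector $x$, in which case $\|x\|_r\ge wn^{1/r}/2$. When a product $B$ of new factors is applied, we look for a system whose vectors are among the $x^IB$. Pairs may always be discarded.

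Fix the length $\ell$ of $B$ and a level $\alpha>0$. Complete the pairs of the system to $N'=\lfloor N/2\rfloor$ disjoint pairs of rows, and fix $N'$ disjoint pairs $J$ of columns. Call $(I,J)$ a \emph{link} if $|\tilde B_{IJ}|\ge\alpha/2$, where
\[
\tilde B_{IJ}=B_{I^+J^+}-B_{I^+J^-}-B_{I^-J^+}+B_{I^-J^-}.
\]
Each pair has at most $d=4D^\ell/\alpha$ links. Call an entry of size at least $\alpha$ \emph{spoiled} if its row or column is unpaired, or if its $2\times2$ cell contains another entry of size at least $\alpha/4$. Unspoiled entries of size at least $\alpha$ give distinct links. Every row and column has only $O(1)$ entries of size at least $\alpha/4$. By permutation invariance, the expected number of spoiled entries is $O(1/N)$ in a given paired row and $O(1)$ in total.

Swapping the two rows of each pair $I$ of the system according to an independent sign $\omega_I$ preserves both the law of $B$ and its links. For any $x$, the difference $(xB)_{J^+}-(xB)_{J^-}$ is affine in these signs, with coefficients $\frac12(x_{I^+}-x_{I^-})\tilde B_{IJ}$. Giving each $J$ the vector of a pair linked to it, we obtain from Eq.~\eqref{cancel} the following transfer rule.

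\begin{itemize}
\item[(T)] Suppose that $M$ column pairs each have at least $K$ links to an $(n,w)$-system, and that $K=1$ or the system is pure. Then, with conditional probability at least $1-C\sqrt n/M$, we obtain an $(\lceil M/16\rceil,\alpha w\sqrt K/8)$-system.
\end{itemize}

For $u=1/q\in(0,1)$ define
\[
b=b(u)=-g'(u),\qquad a=a(u)=g(u)+ub(u).
\]
Then $a=-m'(q)/m(q)$ and $b=\log m(q)+qa$. Let $S_\ell$ be a sum of $\ell$ independent variables whose law gives a set $A$ the mass $m(q)^{-1}\E\sum_j\xi_j^q1_{\{-\log\xi_j\in A\}}$. This law has mean $a$. By the law of large numbers, as $\ell\to\infty$,
\[
\E\,\#\{j:|\log\xi_{\ell,j}+a\ell|\le\eta'\ell\}
=m(q)^\ell\,\E\big[e^{qS_\ell};|S_\ell-a\ell|\le\eta'\ell\big]
\ge(1-o(1))e^{(b-q\eta')\ell}.
\]
Given $\eta>0$, take $\eta'=\eta/(2q)$ and put
\[
\alpha=e^{-(a+\eta)\ell},\qquad \nu=e^{(b-\eta)\ell}.
\]
For large $\ell$, generation $\ell$ has on average at least $3\nu$ particles of weight at least $2\alpha$. Let $\psi$ be $0$ below $\alpha$, $1$ above $2\alpha$, and linear in between. By the local limit, $\sum_{i,j}\psi(B_{ij})$ has mean at least $(3\nu-o(1))N$. By Eq.~\eqref{lip} and Efron--Stein, its variance is $O(N)$. So with probability $1-O(1/N)$, the matrix $B$ has at least $2\nu N$ entries of size at least $\alpha$, and at least $\nu N$ links.

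By invariance, we may regard the pairs of the system as a uniform $n$-subset of the row pairs. If $n\le N'/d$, a column pair with $j$ links is linked to this subset with probability at least $jn/(2N')$, by inclusion--exclusion. The number $M$ of linked column pairs thus has conditional mean at least $\nu n$. Exchanging one element of the subset changes $M$ by at most $d$, so revealing the elements one at a time bounds its variance by $d^2n$. Hence $M\ge\nu n/2$ with probability $1-O(1/n)$. We apply (T) with $K=1$, absorb the numerical factors by taking $\ell$ large, and rename $\eta$. This gives a growth rule.

\begin{itemize}
\item[(G)] For $u\in(0,1)$ and $\eta>0$ there are $\ell$, $C$ and $\zeta>0$ with the following property for large $N$. If $n\le\zeta N$, an $(n,w)$-system yields an $(\lceil ne^{(b-\eta)\ell}\rceil,we^{-(a+\eta)\ell})$-system after $\ell$ steps, with probability at least $1-C/\sqrt n$.
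\end{itemize}

\step{Step 4: systems of size proportional to $N$.} Take $u$ with $b>0$, take $\eta<b$, and choose $\ell,\alpha,\nu,d$ as above with $\nu\ge2$. Let $B=B_1\cdots B_G$, where each $B_i$ has length $\ell$. We use an embedded branching process, as in Ref.~\cite{biggins}.

Condition on each $B_i$ up to row and column permutations. With probability $1-O(1/N)$, each has at least $\nu N$ entries of size at least $\alpha$. Starting from a column, follow these entries backward through $B_G,\dots,B_1$. Only boundedly many indices are visited. Up to an error $O(1/N)$ in total variation, the explorations from two given columns are therefore independent branching processes, with distinct indices in each generation.

The offspring numbers are at most $d$, and their mean in each generation is at least $\nu$. The variance of the last generation, divided by its squared mean, is thus at most $d\sum_{i\ge1}\nu^{-i}\le d$. By Paley--Zygmund, that generation has at least $\nu^G/2$ members with probability at least $2c$, where $c=1/(8(1+d))$ does not depend on $G$. Each member gives an entry of $B$ of size at least $\alpha^G$ in the starting column. Apply Chebyshev's inequality and discard the columns containing spoiled entries. With probability $1-O(1/N)$, at least $cN/2$ column pairs then have at least $\nu^G/2$ links each, at level $\alpha^G$.

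Consider a pure system of size $\lfloor\zeta N\rfloor$, with $\zeta\le c/200$. The number of links from one of these column pairs to the system is hypergeometric, with mean at least $\zeta\nu^G/2$. For large $G$, it is at least $K=\zeta\nu^G/4$ with probability at least $1/2$. By the variance bound used in Step 3, at least $cN/8$ column pairs have this property, with probability $1-O(1/N)$. Rule (T) restores a system of size $\lfloor\zeta N\rfloor$. For large $G$, it multiplies $w$ by
\[
\alpha^G\sqrt K/8\ge e^{-(a-b/2+2\eta)\ell G}.
\]

Let $\hat u$ be the largest maximizer of $g$ on $[1/2,1]$. Then $b>0$ on $(\hat u,1)$. Moreover, either $\hat u=1/2$ or $b(\hat u)=0$, so
\begin{equation}\label{hat}
a-b/2=g(u)+(u-1/2)b\longrightarrow\gamma\qquad\text{as }u\downarrow\hat u .
\end{equation}
We have proved a saturation rule.

\begin{itemize}
\item[(S)] For $\eta>0$ and every sufficiently small $\zeta>0$ there is $\ell$ with the following property. A pure $(\lfloor\zeta N\rfloor,w)$-system yields a pure $(\lfloor\zeta N\rfloor,we^{-(\gamma+\eta)\ell})$-system after $\ell$ steps, with probability $1-O(N^{-1/2})$.
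\end{itemize}

\step{Step 5: evolution of one vector.} Let $x\ne0$ have zero sum. Its largest and smallest coordinates form a $(1,w)$-system with $w=\|x\|_\infty$. We first enlarge this system.

Fix an instance of (G) with $b>\eta$. Choose $n_0$ so large that the failure probabilities of its iterates, started from size $n_0$, sum to at most $1/2$. Some generation of the cascade has at least $2n_0$ particles of positive weight with positive probability. For a suitable length and level $\alpha_0$, our single pair therefore has at least $2n_0$ links with probability bounded below. For each link, one of the two orders of the pair gives a difference of at least $\alpha_0w/4$. One order does so for at least $n_0$ links.

An attempt lasting $O(\log L)$ steps thus produces a pure $(\lceil L^3\rceil,L^{-C}w)$-system with probability bounded below. After a failure we start again from the current vector, whose maximum norm has fallen by at most a factor $L^{C}$, by Eq.~\eqref{det}. W.h.p.\ one of the first $\lceil\sqrt L\rceil$ attempts succeeds. After $o(L)$ steps, we then have a pure $(\lceil L^3\rceil,N^{-o(1)}\|x\|_\infty)$-system.

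Now fix $u\in(\hat u,1)$. Apply (G) until the size reaches $\lfloor\zeta N\rfloor$, and apply (S) afterward, both with arbitrarily small $\eta$. Up to time $2L^2$, the total failure probability is $o(1)$. Leftover steps, and times before the first successful attempt, are covered by Eq.~\eqref{det}. With $t'=\min(t,L/b)$ we obtain
\begin{equation}\label{one}
\log\frac{\|xQ_t\|_r}{\|x\|_\infty}\ge-(a-b/r)t'-\gamma(t-t')-\op(t+L),
\end{equation}
uniformly in $x$ and $t\le2L^2$. For $r=2$, Eq.~\eqref{hat} gives
\begin{equation}\label{one2}
\log\frac{\|xQ_t\|_2}{\|x\|_\infty}\ge-\gamma t-\op(t+L).
\end{equation}
For $r=1$ and $t/L\to s<\infty$, we claim that
\begin{equation}\label{one1}
\frac1L\log\frac{\|xQ_t\|_1}{\|x\|_\infty}\ge\min_{1/2\le u\le1}\big(1-u-g(u)s\big)-\op(1).
\end{equation}
Use $a-b=g(u)-(1-u)b$ in Eq.~\eqref{one}. If $sb(u)=1$ for some $u\in(\hat u,1)$, the bound is $1-u-g(u)s$. If $sb<1$ throughout that interval, the bound tends to $0$ as $u\uparrow1$, and $0$ is the value at $u=1$ in Eq.~\eqref{one1}. If $sb>1$ throughout, the bound is at least $1-u-\gamma s$, and we let $u\downarrow\hat u$.

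\step{Step 6: selection of the slowest agents.} If $t/L\to s<\infty$, then
\begin{equation}\label{select}
\frac1L\log\Delta_\infty(t)\ge\min_{0\le v\le1}\big(v-g(v)s\big)-\op(1).
\end{equation}
To see this, take $v\in(0,1)$ with $sg'(v)\le1$, and take $\eta'\in(0,1)$. Start with $\lfloor\zeta N\rfloor$ disjoint pairs carrying the vectors $\mathbf e_{I^+}-\mathbf e_{I^-}$. Apply (G) with parameter $v$ up to time $(1-\eta')t$, discarding any pairs in excess of $\zeta N$. If $\eta s<\eta'/3$, the size stays above $N^{\eta'/2}$, so the total failure probability is $o(1)$. Use Eq.~\eqref{det} for the remaining steps and let $\eta,\eta'\to0$. This gives
\[
\frac1L\log\Delta_\infty(t)\ge-a(v)s-\op(1)=vsg'(v)-g(v)s-\op(1).
\]
If $sg'(v)=1$ has a solution, Eq.~\eqref{select} follows. Otherwise $sg'<1$ everywhere, because $g'(1)<0$. In that case we let $v\downarrow0$ and use $g'\ge-h$.

\step{Step 7: lower bound on $\Delta_r$.} By passing to subsequences, we may assume that $t/L\to s\in[0,\infty]$. Suppose first that $s<\infty$, and let $0\le s_1\le s$. At time $\min(t,\lfloor s_1L\rfloor)$, select the difference of rows given by Eq.~\eqref{select}. Apply Eq.~\eqref{one1} to it over the remaining time. Up to $\op(1)$, we find that $L^{-1}\log\Delta_1(t)$ is at least
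\[
\max_{s_1}\min_{v,u}\big[v+1-u-g(v)s_1-g(u)(s-s_1)\big]
=\min_{v,u}\big[v+1-u-s\min\{g(v),g(u)\}\big],
\]
where $v\in[0,1]$ and $u\in[1/2,1]$. The equality is the minimax theorem, since the first bracket is continuous, affine in $s_1$ and convex in $(v,u)$. For $\lambda=\min\{g(v),g(u)\}\le\gamma$, we have $v\ge v_\lambda$ and $u\le u_\lambda$. The right side is therefore at least $\inf_\lambda(\kappa_1(\lambda)-\lambda s)$, as required. For $r=2$, use Eq.~\eqref{one2} instead. The same argument applies with $1-u$ deleted and $g(u)$ replaced by $\gamma$.

If $s=\infty$, then $F_r(t)=\gamma t+o(t)$. Since $\Delta_1\ge\Delta_2$, it suffices to follow the Euclidean norm of $(\mathbf e_1-\mathbf e_2)Q_t$. For $t\le2L^2$, use Eq.~\eqref{one2}. Otherwise divide time into intervals of lengths between $\lfloor L^2\rfloor$ and $2L^2$, and note that $\|x\|_\infty\ge N^{-1/2}\|x\|_2$. By Eq.~\eqref{one2}, the decay rate over each interval is at most $\gamma+\eta$ with conditional probability $1-o(1)$, uniformly. The exceptional intervals have expected total length $o(t)$, and on them the rate is at most $\log D$. This completes the proof of Eq.~\eqref{curve}.

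\step{Step 8: inversion.} Put $\Lambda=\log(1/\varepsilon)$ and
\[
\mathcal T_r=\inf_{0<\lambda\le\gamma}\frac{\kappa_r(\lambda)L+\Lambda}\lambda\le\frac{L+\Lambda}\gamma .
\]
By Eq.~\eqref{slopes}, for each $\eta>0$ there is $\lambda_0>0$ such that the restriction $\lambda\ge\lambda_0$ raises this infimum by at most $\eta L$. At $t=\lceil\mathcal T_r+2\eta(L+\Lambda)\rceil$, we then have $F_r(t)\ge\Lambda+\lambda_0\eta(L+\Lambda)$. Eq.~\eqref{curve} gives $T_\varepsilon\le\mathcal T_1+\op(L+\Lambda)$.

For the reverse bound, pass to a subsequence on which either $\Lambda/L$ is bounded away from zero or $\Lambda=o(L)$. The function $F_r$ is convex, with $F_r(0)=0$ and $F_r(\mathcal T_r)\le\Lambda$. Hence $F_r((1-\eta)\mathcal T_r)\le(1-\eta)\Lambda$, and Eq.~\eqref{curve} settles the first case. In the second case, $\mathcal T_1=(1/h+1/(\pi R^2)+o(1))L$ by Eq.~\eqref{slopes}, and we apply Theorem~A at the fixed accuracy $\sup_N\varepsilon_N$. Finally, $\mathcal T_1\ge L/h+\Lambda/\gamma$, so the error is $\op(\mathcal T_1)$. $\Box$

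\medskip
The mean-square method corresponds to $p=q=2$ in Step 1 and gives the upper bound $(L+\Lambda)/g(1/2)$. Theorem~B gives a strictly smaller constant for fixed $\varepsilon$, and for $\varepsilon=N^{-c}$ with any fixed $c>0$. If $g'(1/2)\ne0$, take $\lambda=g(1/2)$, for which $\kappa_1(\lambda)<1$. Otherwise take $\lambda=\min g(1/2\pm x)=g(1/2)-O(x^2)$ with $x>0$ small, for which $\kappa_1(\lambda)\le1-2x$. In the extreme regime $\Lambda/L\to\infty$, the formula reduces to $\Lambda/\gamma$. The rate $\gamma$ has the form of the polymer free energy in Refs.~\cite{CD,DES}.

\section{Swarms with random initial headings}

So far the initial headings have been the worst ones for the given sequence of networks. We now let them be independent and uniform on $[0,2\pi)$, and independent of the networks. The corresponding consensus time is
\[
T'_\varepsilon=\inf\{t:\osc\Theta(t)\le2\pi\varepsilon\}.
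\]

\medskip
\noindent\textbf{Theorem C.}\quad{\itshape For the system~\eqref{dyn} with these initial headings, and every sequence $\varepsilon=\varepsilon_N>0$ with $\sup_N\varepsilon_N<1$,
\[
T'_\varepsilon=\inf_{0<\lambda\le\gamma}\frac{v_\lambda\log N+\log(1/\varepsilon)}\lambda+\op\big(\log(N/\varepsilon)\big).
\]
In particular, for fixed $\varepsilon\in(0,1)$, the ratio $T'_\varepsilon/\log N$ tends to $1/(\pi R^2)$ in probability, whatever the fixed values of $k$ and $\tau$.}

\medskip
\noindent\textbf{Proof.} At an integer time $t$, the spread $\osc\Theta(t)$ has the law of $\max_x|x\Theta(0)|$, where $x$ runs over the differences of rows of $Q_t$. Each $x$ has zero sum. By Hoeffding's inequality and a union bound, the maximum is w.h.p.\ at most $L\Delta_2(t)$.

Every hyperplane section of the unit cube has volume at most $\sqrt2$, by a theorem of Ball~\cite{ball}. Hence $x\Theta(0)/\|x\|_2$ has a density bounded uniformly in $x$ and $N$. Taking the $x$ of largest Euclidean norm shows that the maximum is w.h.p.\ at least $\Delta_2(t)/L$. By Eq.~\eqref{curve},
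\[
-\log\osc\Theta(t)=F_2(t)+\op(t+L).
\]
Since $\osc\Theta(t)$ is nonincreasing, Step 8 above applies with $r=2$, except for the lower bound when $\Lambda=o(L)$. In that case $\mathcal T_2=(1/(\pi R^2)+o(1))L$. By Step 4 of the proof of Theorem~A, the number of agents isolated up to time $t_1^-$ tends to infinity in probability. These agents keep their independent uniform headings. Thus $\osc\Theta(t_1^-)\to2\pi$ in probability, and $T'_\varepsilon\ge t_1^-$ w.h.p. $\Box$

\section{Conclusions}

We have determined the consensus time of the noise-free linear hybrid model on independently resampled networks, for fixed interaction parameters and large $N$. Three conclusions follow.
\begin{itemize}
\item[(i)] The isolation probability $e^{-\pi R^2}$, which appears in Ref.~\cite{SB} as a bound on the probability of failure, determines a delay of $\log N/(\pi R^2)$. At fixed accuracy, the worst-case consensus time is this delay plus the entropic time $\log N/h$, with a Gaussian profile on the scale $\sqrt{\log N}$.
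\item[(ii)] One concave function $g$, defined by the interaction rule on a Poisson process, determines the worst-case consensus time to leading order at every accuracy bounded away from one.
\item[(iii)] For independent uniform headings, fixed accuracy and finite $R$, the leading term is the delay alone and does not depend on $k$. This gives a precise form to the dominance of the metric component suggested in Ref.~\cite{SB}.
\end{itemize}
Like the main theorem of Ref.~\cite{SB}, these results rely on the independent resampling of positions. They do not cover noise, or agents whose positions are carried along by their own headings.

\end{document}
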